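# The Price of Many Rows in (Learned) Count-Min under Conservative Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count-Min is often run with many rows in order to make large errors unlikely. Aamand, Indyk and Vakilian showed that this has a price: with a fixed number of counters, the expected error on Zipfian data grows at least linearly in the number of rows $k$.

We ask how much of this price can be avoided by changing only the rule that updates the counters. Among the rules that never lower a counter and always raise the estimate of the arriving item, the best is the conservative update of Estan and Varghese. It is widely used, but its known worst-case guarantees are those of ordinary Count-Min.

We show that the saving is a factor of $\ln k$. With $k$ rows of width $w$, the expected error on every stream of length $N$, in every arrival order, is at most $(1+o(1))N/m$ as $k\to\infty$, where $m\approx w\ln k$. The leading constant is optimal. For streams with a long tail of light items, Zipfian streams included, we obtain an asymptotic formula for the error of each item in terms of the arrival order. This yields bounds for the standard and learned sketches under Zipf's law that are tight in all parameters.

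## 1 Introduction

A frequency estimation algorithm reads a stream of items and must then estimate the number $f_i$ of occurrences of any queried item $i$. Count-Min (CM) [CM05] keeps $k$ rows of $w$ counters, so $B=kw$ counters in total. Each item is hashed to one counter per row. An arrival increments these $k$ counters, and a query returns their minimum. The sketch never underestimates, and on a stream of length $N$ its expected error is at most $N/w$. Its learned variant [HIKV19] uses an oracle to identify the heaviest items, counts them exactly, and sketches the rest.

Aamand, Indyk and Vakilian [AIV19] determined the expected error of CM for the Zipfian frequencies $f_i=1/i$, $i\in[n]$. For $k\ge2$ it is $\Theta(k\log(kn/B)/B)$. Their proof explains the factor $k$. Two rows suffice to avoid the heavy items, while the light items load all rows almost equally. Further rows therefore use up space without reducing the order of the error.

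This argument relies on every arrival being added to every row, which is unnecessary when there are no deletions. Call an update rule *admissible* if it never lowers a counter and raises the estimate of the arriving item by at least one. Every such rule avoids underestimates. This suggests the following question.

> With the same table, hash functions and query, can an admissible rule make the additional rows useful against the light items? What is the price of $k$ rows under the best rule?

The best rule is easy to identify. It is *conservative update* (CU) [EV02, CoM03], which increments only those counters of the arriving item that attain the minimum. The difficulty lies in determining its error, because CU is nonlinear, couples the rows, and depends on the order of the stream.

### 1.1 Our results

Define $m$ by $(1-1/w)^m=1/k$, so that $(w-1)\ln k\le m\le w\ln k$. Let $T_r$ be the total frequency of all but the $r$ heaviest items. All $o(1)$ terms refer to $k\to\infty$ and are uniform in $w\ge 2$ and in the stream.

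- **A guarantee for every stream.** The expected error of CU on any item is at most $(1+O(\frac{\log\log k}{\log k}))N/m$. Moreover, with probability $1-o(1)$ the error is at most $\min_{r<a}T_r/(a-r)$, where $a=(1-o(1))m$ (Corollary 3.4). This has the form of the guarantee of Space-Saving with $a$ counters [MAE05, BICS10].
- **A matching lower bound in every order.** If all frequencies are at most $F$, then with probability $1-o(1)$ an absent item receives an estimate of at least $(1-o(1))N/m-20F$ (Theorem 4.1). This holds for every admissible rule.
- **The error of each item.** Suppose that all but $o(m)$ items are light, meaning that their frequencies are $o(L/m)$, where $L$ is their total frequency. Let $L(s)$ and $f_i(s)$ count the light arrivals and the arrivals of $i$ up to time $s$. Then with probability $1-o(1)$ the error of $i$ is
$$\max_{0\le s\le N}\Big(\frac{L(s)}{m}-f_i(s)\Big)\pm o\Big(\frac Lm\Big)$$
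(Theorem 5.1).

Table 1 lists the consequences at a fixed total size. Under the best admissible rule, the factor $k$ becomes $k/\log k$. In particular, the advice of [AIV19] to use a constant number of rows remains valid for every admissible rule. If one uses $\Theta(\log n)$ rows to control all errors at once, CU reduces the expected error by a factor of order $\log\log n$.

| Input | Standard update | Conservative update (this paper) |
|---|---|---|
| Worst stream of length $N$ | $O\big(\frac{kN}{B}\big)$ [CM05] | $\Theta\big(\frac{kN}{B\log k}\big)$ |
| Zipfian, worst order | $\Theta\big(\frac{k\log(kn/B)}{B}\big)$ [AIV19] | $\Theta\big(\frac{k\log(kn/B)}{B\log k}\big)$ |
| Zipfian, learned, any order | $O\big(\frac{k\log^2(n/B)}{B\log n}\big)$ | $\Theta\big(\frac{k\log^2(n/B)}{B\log k\log n}\big)$ |

*Table 1: Expected error with $k\ge2$ rows and $B$ counters, when $n$ and $N$ exceed a large constant times $B$. Zipfian frequencies are scaled so that $f_1=1$. The bottom left entry is linearity of expectation.*

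The results assume truly random hash functions and a stream chosen independently of them. The factor $\ln k$ is asymptotic. We have not optimized constants, and our proofs give no numerical improvement over CM for small $k$.

### 1.2 Related work

Bianchi, Duffy, Leith and Shneer [BDLS12] observed experimentally that CU gives light items a common estimate, the *error floor*. They approximated it by a fluid model in which each arrival chooses fresh random counters. Einziger and Friedman [EF15] modeled CU as a stack of Bloom filters and derived recursive error estimates for i.i.d. streams. We use the same decomposition into levels.

Also for i.i.d. streams, Ben Mazziane, Alouf and Neglia [BAN22] improved the CM bound for popular items, and noted that their bounds give no improvement for the others. Fusy and Kucherov [FK23] studied uniform frequencies in random order and related the error to peelability of the hash hypergraph.

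The closest work is that of Ben Mazziane and Marfoq [BM24], who hash each item to $k$ cells of a single array. For streams of distinct items they give bounds computable from Markov chains, and they solve the case $k=B-1$. They conjecture that such streams maximize the expected error. Corollary 3.4 and Theorem 4.1 prove the analogue for the row model up to a factor $1+o(1)$ when $N/m\to\infty$. We do not settle their exact inequality. We know of no earlier bound that improves on CM by an unbounded factor for arbitrary streams.

Algorithms that may underestimate achieve smaller errors on Zipfian data [ACN+23, SB26]. Our subject is what the Count-Min table itself can achieve.

### 1.3 Our techniques

The counters of value at least $j$ form a Bloom filter, which we call level $j$. Each arrival is inserted into exactly one level. A Bloom filter of this shape saturates after about $m$ random insertions, which suggests that about $N/m$ levels saturate.

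The obstacle is that the items inserted into a level are not random. When items repeat, their levels depend on their own hash values, and $w$ suitably chosen items can fill a level. A union bound over all sets of items fails because the number of items is unbounded.

We handle this with an accounting device. Each arrival gives its item a *lease* of $R$ time steps, and the leases of one item are queued one after another. The set of items holding a lease at a given time is independent of the hash functions and has average size at most $R$. A union bound over its subsets is therefore affordable. We then show that few leases expire while their level is still unsaturated. The reason is that, throughout such a lease, the item is accepted by an unsaturated filter, and only a small fraction of the leaseholders can have this property at once. The queueing is a discrete form of F. Riesz's rising sun construction. It treats all time scales together, so we lose no factor depending on $N$.

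The same lemma, with different parameters, gives the lower bound. For the per-item formula we use half of the rows to identify the items above the floor, and the other half to find a counter that avoids them.

### 1.4 Structure of the paper

Section 2 contains definitions and basic properties. Sections 3 and 4 prove the upper and lower bounds, and Section 5 proves the per-item formula. Section 6 treats Zipfian frequencies with and without an oracle. Appendix A contains the concentration estimates.

## 2 Preliminaries

A stream is a fixed sequence $x_1,\dots,x_N$. We identify an arrival with its time $t\in[N]$. Throughout, $w\ge2$ and $q_b=(1-1/w)^b$. We often use $\frac12w\ln k\le m\le w\ln k$.

**Conservative update.** Let $h_1,\dots,h_k$ be independent, truly random functions into $[w]$. The *cells* of item $x$ are $\Gamma(x)=\{(\ell,h_\ell(x)):\ell\in[k]\}$. The table $C_0$ is zero. The *level* of arrival $t$ is
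$$\lambda_t=1+\min_{c\in\Gamma(x_t)}C_{t-1}(c).$$
The update sets $C_t(c)=\max(C_{t-1}(c),\lambda_t)$ for $c\in\Gamma(x_t)$ and leaves the other cells unchanged. The final estimate is $\tilde f_i=\min_{c\in\Gamma(i)}C_N(c)$.

**Estimation error.** As in [HIKV19, AIV19], we let $\mathrm{Err}=\frac1N\sum_if_i|\tilde f_i-f_i|$. Expectations are over the hash functions.

**Monotonicity.** The following facts are elementary; compare [FK23, Lemma 8] and [BM24, Proposition 4.1].

**Lemma 2.1.** *Fix the hash functions.*

1. *Every admissible rule, including that of CM, produces counters at least as large as those of CU.*
2. *Deleting $u$ arrivals lowers each final counter by an amount between $0$ and $u$.*
3. *Deleting rows can only increase the level of an arrival.*
4. *Truncation at $J$, which deletes all arrivals of each item after its $J$-th, changes neither $\min(C_N,J)$ nor the value $\min(\lambda_t,J)$ of a remaining arrival.*

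*Proof.* The update map $\Phi$ of an item is monotone on integer tables. It satisfies $C\le\Phi(C)\le C+1$ and $\Phi(C+1)=\Phi(C)+1$. An admissible rule maps $C$ to a table that is at least $\Phi(C)$. Induction gives (1) and (2). It also gives (3), since a minimum over fewer rows is no smaller.

For (4), both $\min(\Phi(C),J)$ and $\min(\lambda_t,J)$ depend only on $\min(C,J)$. A deleted arrival finds all its counters at least $J$, so it does not change $\min(C,J)$. ∎

**Levels.** For $j\ge1$ let $U_j(t)=\{c:C_t(c)\ge j\}$. These sets grow with $t$ and shrink with $j$. The *cover* of a set of items or arrivals is the union of their cells. Three facts follow directly from the update rule.

- $U_j(t)$ is the cover of the arrivals of level $j$ up to time $t$.
- Each arrival of level $j$ adds at least one cell to $U_j$.
- Arrivals of the same level belong to distinct items.

Fix an integer $\gamma\in[k]$, to be chosen in each proof, and let $D=\gamma w$. A set of cells is *open* if it misses at least $D$ of the $kw$ cells, and *closed* otherwise. Level $j$ is open at time $t$ if $U_j(t)$ is open.

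If a fixed set $V$ has $d_\ell$ cells in row $\ell$, then
$$\Pr[\Gamma(x)\cap V=\emptyset]=\prod_\ell(1-d_\ell/w)\le(1-1/w)^{|V|}\le e^{-|V|/w}.\tag{1}$$
In particular, a fixed open set contains $\Gamma(x)$ with probability at most $e^{-\gamma}$.

For a set $H$ of items, let $G(H)$ be the largest size of a subset of $H$ whose cover is open. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $H$ be a fixed set of at most $\sigma$ items, and let $1\le b\le\sigma$ be an integer.*

1. $\mathbb E[G(H)]\le2e^{-\gamma}|H|+\ln\binom{kw}{D}$.
2. $\Pr[G(H)\ge b]\le(e\sigma/b)^b(ekq_b/\gamma)^D$.
3. *If $kq_b\ge4\gamma$, then with probability at least $1-(e\sigma/b)^be^{-kwq_b/8}$, the cover of every set of at most $b$ items of $H$ misses at least $2D$ cells.*

## 3 Upper Bounds for Conservative Update on Arbitrary Streams

Our main upper bound is the following tail estimate.

**Theorem 3.1.** *Let $k$ be larger than an absolute constant. Let $a\ge w$ be an integer with $\kappa:=kq_a\ge\ln^3k$. If an integer $J\ge1$ satisfies $\sum_x\min(f_x,J)\le aJ$, then for every arrival order and every item $i$,*
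$$\Pr[\tilde f_i-f_i\ge J]\le\exp\Big(-\frac{\kappa w}{1000\,a}\Big).$$

The hypothesis on $\kappa$ implies $a/w\le\ln k$, and the exponent is optimal up to a factor $O(a/w)$. Indeed, if $a$ items each occur $J$ times, an absent item has error at least $J$ with probability at least $(1-q_a)^k\ge e^{-2\kappa}$.

### 3.1 Leases

The next lemma lets us treat the items that fill a level as a subset of a small random-like set.

**Lemma 3.2.** *Let $K,R\ge1$ be integers. Suppose that sets of items are declared good or not, depending on the hash functions, and that each fixed set of at most $KR$ items is good with probability at least $1-1/K$. Then the arrivals can be classified as regular or irregular, depending on the hash functions, so that the following hold.*

1. *The number $X$ of irregular arrivals satisfies*
$$\mathbb E[X]\le N\Big(\frac2K+2e^{-\gamma}+\frac1R\ln\binom{kw}{D}\Big).$$
2. *Let $A$ be a nonempty set of regular arrivals, and let $\tau=\max A$. If the level of each arrival in $A$ is open at time $\tau-1$, then the items of $A$ all lie in one good set.*

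*Proof.* We assign to each arrival $s$ an interval of $R$ consecutive integer times, its lease. The lease starts at the first time that is at least $s$ and is later than all earlier leases of the item $x_s$. Let $H(t)$ be the set of items having a lease that contains $t$. These sets do not depend on the hash functions, and
$$\sum_{t=1}^N|H(t)|\le RN.\tag{2}$$
By induction over the arrivals of an item, $x_s\in H(t)$ for every $t$ from $s$ to the end of the lease of $s$.

Call $s$ *stale* if its lease ends at a time $\beta\le N$ and level $\lambda_s$ is open at time $\beta$. Call $s$ *regular* if it is not stale and $H(s)$ is good.

To prove (2), let $s\in A$. If its lease ended by time $\tau-1$, then $s$ would be stale. Hence $x_s\in H(\tau)$, and this set is good because $\tau$ is regular.

To prove (1), note that by inequality (2) at most $N/K$ times $t\in[N]$ have $|H(t)|>KR$. So the expected number of times at which $H(t)$ is not good is at most $2N/K$.

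It remains to bound the number $S$ of stale arrivals. Fix $t\le N$, and let $j$ be the lowest level that is open at time $t$. Suppose that $t$ lies in the lease of a stale arrival $s$. Then $s\le t$ and level $\lambda_s$ is open at time $t$, so
$$\Gamma(x_s)\subseteq U_{\lambda_s}(t)\subseteq U_j(t).$$
The leases of one item are disjoint. Thus the stale arrivals whose leases contain $t$ belong to distinct items of $H(t)$, and their cover is open. There are at most $G(H(t))$ of them. Summing over $t$ gives
$$RS\le\sum_{t=1}^NG(H(t)).$$
Lemma 2.2(1) and inequality (2) now give $\mathbb E[S]\le2e^{-\gamma}N+\frac NR\ln\binom{kw}D$. ∎

### 3.2 Few levels are closed

The second conclusion of the next lemma will be used in Section 5.

**Lemma 3.3.** *Let $k,a,\kappa$ be as in Theorem 3.1, let $\gamma=\lfloor\kappa/16\rfloor$, and let $J\ge1$ be an integer with $N\le aJ$. With probability at least $1-\frac12\exp(-\kappa w/(1000a))$, both of the following hold.*

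1. *Level $J$ is open at time $N$.*
2. *There is a set of at most $a+6w$ items that accounts for all but at most $wJ/k$ of the arrivals of level at least $J$.*

*Proof.* Put
$$\rho=a/w,\qquad b=a+w,\qquad b'=a+6w,\qquad K=\lfloor e^{\kappa/(600\rho)}\rfloor,\qquad R=Kb.$$
We have $1\le\rho\le\ln k$, so $\kappa/\rho\ge\ln^2k$. For large $k$ it follows that $\ln(eK^2)\le\kappa/(256\rho)$ and $\gamma\ge\kappa/17$.

Call $H$ good if $G(H)<b'$ and the cover of every set of at most $b$ items of $H$ misses at least $2D$ cells. We apply Lemma 2.2 with $\sigma=KR=K^2b$. Since $b'\le7\rho w$ and $ekq_{b'}/\gamma\le17e^{-5}\le e^{-2}$, the first condition fails with probability at most
$$\exp(7\kappa w/256-2\kappa w/17).$$
Since $b\le2\rho w$ and $kq_b\ge\kappa/4\ge4\gamma$, the second fails with probability at most
$$\exp(\kappa w/128-\kappa w/32).$$
The sum is at most $1/K$, so Lemma 3.2 applies. Using $e^{-\gamma}\le1/K$ and $\ln\binom{kw}D\le kb$, we obtain
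$$\mathbb E[X]\le(k+4)N/K\le2kaJ/K.$$
By Markov's inequality,
$$X<\frac{w^2J}{bk}\tag{3}$$
except with probability $2k^2ab/(w^2K)\le4\rho^2k^2/K$. As $\kappa/\rho\ge\ln^2k$, this is at most $\frac12e^{-\kappa/(1000\rho)}$ for large $k$. We show that inequality (3) implies both conclusions.

Suppose that level $J$ is closed at time $N$. Then so are all levels $j\le J$. At most $N/b\le aJ/b$ of them receive more than $b$ arrivals, so at least $wJ/b$ receive at most $b$.

Take one such level $j$, and let $t_j$ be the time at which it closes. By Lemma 3.2(2), the regular arrivals of level $j$ up to time $t_j$ have their items in a good set, if there are any such arrivals. In either case their cover misses at least $2D$ cells. But $U_j(t_j)$ misses fewer than $D$ cells, and each arrival covers $k$ cells. So level $j$ has more than $D/k\ge w/k$ irregular arrivals. Summing over these levels contradicts inequality (3). This proves the first conclusion.

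Now all levels $j\ge J$ are open at all times. By Lemma 3.2(2), the regular arrivals of these levels have their items in one good set. Their cover lies in the open set $U_J(N)$, so they belong to fewer than $b'$ items. The remaining arrivals of these levels number at most $X\le wJ/k$. ∎

*Proof of Theorem 3.1.* Delete the arrivals of $i$ and truncate at $J$. The new stream has length at most $aJ$, and its table is independent of $\Gamma(i)$. By Lemma 2.1(2) and (4), the event $\tilde f_i-f_i\ge J$ implies that level $J$ of the new table contains $\Gamma(i)$. By Lemma 3.3 and inequality (1), this has probability at most $\frac12\exp(-\kappa w/(1000a))+e^{-\gamma}$, which is within the claimed bound. ∎

### 3.3 The expected error

**Corollary 3.4.** *Let $k$ be sufficiently large, and put*
$$a=\Big\lfloor m\Big(1-\frac{3\ln\ln k}{\ln k}\Big)\Big\rfloor,\qquad\theta^*=\min_{0\le r<a}\frac{T_r}{a-r}.$$
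*Let $\mu_i\le N/w$ be the expected error on item $i$ of standard CM with two rows of width $w$. For every stream and every item $i$,*
$$\Pr[\tilde f_i-f_i>\theta^*]\le k^{-2}\qquad\text{and}\qquad\mathbb E[(\tilde f_i-f_i-\theta^*)^+]\le\mu_i/k.$$
*In particular, $\mathbb E[\tilde f_i-f_i]\le\big(1+O(\frac{\log\log k}{\log k})\big)\frac Nm$.*

*Proof.* We have $a\ge w$ and $kq_a\ge\ln^3k$. Let $J=\lfloor\theta^*\rfloor+1$. For the minimizing $r$,
$$\sum_x\min(f_x,J)\le rJ+T_r\le aJ.$$
So Theorem 3.1 bounds the probability by $\exp(-\ln^2k/1000)\le k^{-2}$.

By Lemma 2.1(1), the error is at most the CM error in rows $1,2$, and also at most the CM error in rows $3,4$. These two are independent, so $\mathbb E[(\tilde f_i-f_i)^2]\le\mu_i^2$. Cauchy–Schwarz gives the second bound. The last claim follows from $\theta^*\le N/a$ and $\mu_i/k\le\frac{\ln k}{k}\cdot\frac Nm$. ∎

**Remark 3.5.** Universal hashing suffices for the CM bound $N/w$, but not for this improvement. Let the items be pairs $(u,v)$ with $v\in\mathbb Z_w$, and let $h_\ell(u,v)=g_\ell(u)+v\bmod w$ with $g_\ell$ truly random. Two items collide in a row with probability at most $1/w$. Suppose the stream lists all $w$ pairs for one value of $u$ before moving on to the next. Then every arrival raises all $k$ of its counters, and all counters end at $N/w$.

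## 4 Matching Lower Bounds for Every Arrival Order

By Lemma 2.1(1), the lower bounds of this section hold for all admissible rules.

**Theorem 4.1.** *Consider a stream of length $N$ whose frequencies are at most an integer $F\ge1$, and an item $z$ that does not occur in it.*

1. *For every $\varepsilon\in(0,1)$ and $k\ge k_0(\varepsilon)$, we have $\Pr[\tilde f_z\ge(1-\varepsilon)N/m-20F]\ge1-\varepsilon$.*
2. *For every $k\ge1$, we have $\Pr[\tilde f_z\ge N/(6kw)-3F]\ge1/3$.*

Taking $F=1$ gives the lower bound in the first row of Table 1. The upper bound in that row comes from Corollary 3.4 for large $k$, and from CM for bounded $k$.

The proof uses two lemmas. The first shows that many levels close even when $\gamma$ is a constant.

**Lemma 4.2.** *For every $\delta\in(0,1/7]$ there is a constant $\gamma$ such that the following holds for all sufficiently large $k$. If all frequencies are at most $F$, then with probability at least $1-5\delta$, at least $(1-3\delta)N/m-F$ levels are closed at time $N$.*

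*Proof.* Let $K=\lceil\delta^{-2}\rceil$. Choose an integer $\gamma\ge3$ with $2e^{-\gamma}\le1/K$ and $\delta\gamma\ge2\ln(eK^2\gamma)+1$. Put $b=\lceil(1+\delta)m\rceil$ and $R=K\gamma b$. For large $k$ we have $b+D\le(1+2\delta)m\le2w\ln k$.

Call $H$ good if $G(H)<b$. Since $kq_b\le k^{-\delta}$, Lemma 2.2(2) shows that a fixed set of at most $KR$ items fails to be good with probability at most
$$(eK^2\gamma)^{2w\ln k}\,k^{-\delta\gamma w}\le k^{-w}\le1/K.$$
Also $\ln\binom{kw}D\le\gamma w\ln k\le2\gamma b$. Lemma 3.2 gives $\mathbb E[X]\le5N/K$, so $X\le\delta N$ with probability at least $1-5\delta$.

Let $J^*$ be the number of closed levels at time $N$. We count the regular arrivals.

Consider a level $j\le J^*$ that closes at time $t_j$. Its regular arrivals strictly before $t_j$ belong to distinct items of one good set, and their cover is open. So there are fewer than $b$ of them. From time $t_j$ on, the level receives at most $D$ arrivals, because each adds a cell. It therefore has at most $b+D$ regular arrivals.

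The regular arrivals of all levels above $J^*$ also have their items in one good set, and their cover lies in the open set $U_{J^*+1}(N)$. They belong to fewer than $b$ items, so there are at most $bF$ of them.

Hence $N-X\le J^*(b+D)+bF$. If $X\le\delta N$, this gives $J^*\ge(1-3\delta)N/m-F$. ∎

A closed level may still miss almost $\gamma w$ cells, and a query could hit one of them. The second lemma, proved in Appendix A, will show that most of these cells catch up. An arrival *touches* a set $V$ if one of its cells lies in $V$.

**Lemma 4.3.** *Consider a fixed stream of length $N'$ with frequencies at most $F$. Let $d\in[w]$ and $y\ge0$. The probability that some set of $d$ cells is touched by at most $y$ arrivals is at most*
$$\binom{kw}d\exp\Big(\frac yF-\frac{dN'}{3wF}\Big).$$

*Proof of Theorem 4.1.* For (1), let $\delta=\varepsilon/7$. Split the stream into a prefix of length $N_1$ and a suffix of length $N_2=\lceil\delta N+18mF\rceil$. If $N_2\ge N$, the claimed lower bound is negative and there is nothing to prove. Otherwise put $J=\lceil(1-3\delta)N_1/m-F\rceil$. Then
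$$(1-4\delta)N/m-20F\le J\le N/m,$$
and we may assume that $J\ge1$.

By Lemma 4.2, with probability at least $1-5\delta$ the levels $1,\dots,J$ are closed after the prefix. In that case at most $DJ$ arrivals of the suffix have level at most $J$. For large $k$,
$$DJ\le2\gamma N/\ln k\le\delta^2N/3.$$

Apply Lemma 4.3 to the suffix with $d=\lceil\delta w\rceil$ and $y=\delta^2N/3$. We have $\binom{kw}d\le(ek/\delta)^d\le k^{2d}$ and
$$\frac{dN_2}{3wF}\ge\frac yF+3d\ln k.$$
So, except with probability $k^{-d}\le\delta$, every set of $d$ cells is touched by more than $y$ arrivals of the suffix.

Let $V$ be the set of cells whose final value is below $J$. Every arrival that touches $V$ has level below $J$. When both events above hold, it follows that $|V|\le d-1<\delta w$. Since $\Gamma(z)$ is independent of the table, it meets $V$ with conditional probability at most $|V|/w<\delta$. The total failure probability is at most $7\delta=\varepsilon$.

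For (2), take $J=\lfloor N/(6kw)-2F\rfloor$, which we may assume is positive. Each level receives at most $kw$ arrivals, so at most $y=kwJ$ arrivals touch the set $V$ of cells with final value below $J$. Apply Lemma 4.3 to the whole stream with $d=\lceil w/2\rceil$. It gives $|V|<w/2$ except with probability $2^{kw}e^{-2kw}\le e^{-2}$. Hence $\tilde f_z\ge J$ with probability at least $(1-e^{-2})/2>1/3$. ∎

## 5 The Error of an Individual Item

Designate $r$ items as *heavy* and all others as *light*. Let $L(s)$ be the number of light arrivals up to time $s$, and let $f_i(s)$ be the number of arrivals of $i$ up to time $s$. Put
$$L=L(N),\qquad\theta=\frac Lm,\qquad\Delta_i=\max_{0\le s\le N}\Big(\frac{L(s)}m-f_i(s)\Big)\in[0,\theta].$$

**Theorem 5.1.** *Let $\delta\in(0,1/10]$ and $k\ge k_0(\delta)$. Suppose that $r\le\delta m$ and that all light frequencies are at most an integer $F$ with $1\le F\le\delta\theta$. Then for every item $i$,*
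$$\Pr\big[\,|\tilde f_i-f_i-\Delta_i|\le22\delta\theta\,\big]\ge1-2\delta.$$

Thus the estimate behaves like an exact counter that is pushed up from below by a floor of height $L(s)/m$. If the arrivals of $i$ are spread evenly among the light arrivals, then $\Delta_i\approx(\theta-f_i)^+$, which is the shape observed in [BDLS12]. If they all come after the light arrivals, then $\Delta_i=\theta$ however large $f_i$ is.

*Proof.* **Lower bound.** Let $s$ attain the maximum defining $\Delta_i$. From the first $s$ arrivals, delete those of $i$ and of the heavy items. At least $L(s)-F$ arrivals remain. By Theorem 4.1(1) and Lemma 2.1(2), with probability at least $1-\delta$ the estimate of $i$ at time $s$ is at least
$$(1-\delta)\frac{L(s)-F}m-20F\ge\frac{L(s)}m-22\delta\theta.$$
Each of the remaining $f_i-f_i(s)$ arrivals of $i$ raises it by one. So the final error is at least $\Delta_i-22\delta\theta$.

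**Upper bound.** Let $p=\lceil1/\delta\rceil$ and $s_0=0$. For $u\in[p]$, let $s_u$ be the largest $s\le N$ with $L(s)\le uL/p$. Then $s_p=N$ and $L(s_u)-L(s_{u-1})\le\delta L+1$. Put
$$a=\lfloor(1-3\delta)m\rfloor,\qquad J_u=\Big\lceil\frac{L(s_u)}{a-r}\Big\rceil+F.$$
For large $k$ we have $a-r\ge(1-5\delta)m\ge m/(1+10\delta)$. Therefore
$$J_u\le\frac{L(s_{u-1})}m+14\delta\theta\le3\theta.\tag{4}$$

Fix $u$. Truncate the first $s_u$ arrivals at $J_u$, and run CU on the result using only the first $k'=\lfloor k/2\rfloor$ rows. The truncation deletes only heavy arrivals, and it leaves at most $rJ_u+L(s_u)\le aJ_u$ arrivals. Since $k'q_a\ge k^{3\delta}/3$, Lemma 3.3 applies with $k'$ rows, and its conclusions hold with probability $1-o(1)$.

Assume that they hold. Let $Q_u$ consist of the heavy items and the set given by Lemma 3.3(2), with $i$ removed. Call an arrival *exceptional* if it has level at least $J_u$ in this auxiliary run and its item is outside $Q_u\cup\{i\}$. Then

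- $|Q_u|\le a+6w+r\le(1-\delta)m$;
- there are at most $wJ_u/k'$ exceptional arrivals;
- $Q_u$ and the exceptional arrivals are determined by the first $k'$ rows.

By Lemma 2.1(3) and (4), every arrival up to time $s_u$ whose true level is at least $J_u$ is exceptional or belongs to an item of $Q_u\cup\{i\}$.

In each of the other rows, independently, $i$ collides with no item of $Q_u$ with probability at least $k^{-1+\delta}$. So such a row exists except with probability $\exp(-k^\delta/2)$. Let $c_u$ be the cell of $i$ in the first such row, and let $Y_u$ count the exceptional arrivals that touch $c_u$. Condition on the first $k'$ rows and on all hash values of $Q_u\cup\{i\}$. The items of the exceptional arrivals are still hashed uniformly in the chosen row, so the conditional expectation of $Y_u$ is at most $J_u/k'\le3\theta/k'$.

Since $p$ is a constant, with probability $1-o(1)$ this construction succeeds for all $u$ and $\sum_uY_u\le\delta\theta$.

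Let $E_u$ be the true estimate of $i$ at time $s_u$. Consider an increment of $c_u$, up to time $s_u$, to a value above $\max(J_u,E_{u-1})$. It is made by an arrival whose level equals that value. No item of $Q_u$ has $c_u$ as a cell, and the arrivals of $i$ up to time $s_{u-1}$ have level at most $E_{u-1}$. So this arrival is either exceptional or an arrival of $i$ after time $s_{u-1}$. Consequently,
$$E_u\le C_{s_u}(c_u)\le\max(J_u,E_{u-1})+f_i(s_u)-f_i(s_{u-1})+Y_u.$$
Write $e_u=E_u-f_i(s_u)$, so that $e_0=0$ and $e_p=\tilde f_i-f_i$. By inequality (4),
$$e_u\le\max(\Delta_i+14\delta\theta,\ e_{u-1})+Y_u.$$
Induction gives $e_p\le\Delta_i+14\delta\theta+\sum_uY_u\le\Delta_i+15\delta\theta$. ∎

## 6 Tight Bounds for (Learned) Conservative Update with Zipfians

Since CU acts on individual arrivals, we use the integer frequencies $f_i=\lfloor Z/i\rfloor$ for $i\in[n]$, where $Z\ge n$ is an integer. Dividing the errors by $Z$ gives the normalization of Table 1. We have $N=\Theta(Z\log n)$ and $T_r=Z(\ln(n/r)+O(1))$ for $1\le r\le n$. For $r\le n/2$ we also have $T_r=\Theta(Z\log(n/r))$.

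We use one result of [AIV19, Theorem 3.1]: for frequencies $1/i$, standard CM with two rows of width $w\le n/2$ has expected error $O(\log(n/w)/w)$ on each item. In our setting this gives
$$\mu_i=O(Z\log(n/w)/w).\tag{5}$$

### 6.1 Without an oracle

**Theorem 6.1.** *Let $n\ge B=kw$. The maximum of $\mathbb E[\mathrm{Err}]$ over all arrival orders is*
$$(1+o(1))\,\frac{Z\ln(n/w)}m.$$
*For all $k\ge2$, if $n/B$ exceeds a sufficiently large constant, this maximum is $\Theta\big(\frac{Zk\log(kn/B)}{B\log k}\big)$.*

*Proof.* Declare the first $r=\lceil m/\sqrt{\ln k}\rceil$ items heavy. Since $n/w\ge k$, we have $\ln(n/r)=(1+o(1))\ln(n/w)$. In the notation of Section 5,
$$\theta=(1+o(1))\frac{Z\ln(n/w)}m,\qquad r=o(m),\qquad F=f_{r+1}\le\frac{Z\sqrt{\ln k}}m=o(\theta).$$
So Theorem 5.1 applies for every fixed $\delta$ once $k$ is large.

In Corollary 3.4 we have $\theta^*\le(1+o(1))\theta$, and $\mu_i/k=o(\theta)$ by (5). This bounds the contribution to the expectation of the event on which Theorem 5.1 fails. Hence, uniformly over items and orders,
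$$\mathbb E\,|\tilde f_i-f_i-\Delta_i|=o(\theta).$$
We always have $\Delta_i\le\theta$. If the heavy items arrive last, then $\Delta_i\ge\theta-F$ for all $i$. This proves the first claim, and also the second when $k$ exceeds a constant.

For bounded $k$, the upper bound follows from (5) and Lemma 2.1(1). For the lower bound, let the items $1,\dots,B$ arrive last. Apply Theorem 4.1(2) to the other items with $i$ deleted, and with $F=\lfloor Z/B\rfloor$. With probability at least $1/3$, the error of $i$ is at least
$$\frac{T_B-F}{6B}-4F=\Omega\Big(\frac{Z\log(n/B)}B\Big).\qquad∎$$

### 6.2 With a heavy hitter oracle

As in [HIKV19, AIV19], a perfect oracle assigns exact counters to the $B_h$ heaviest items. The other items go to a table of $kw=B-B_h$ counters, which we now update conservatively. We assume that both $B_h$ and $B-B_h$ are $\Theta(B)$. In this setting the arrival order does not affect the leading term.

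**Theorem 6.2.** *Let $n\ge2B$ and $T=T_{B_h}$. For every arrival order, the learned sketch satisfies*
$$\mathbb E[\mathrm{Err}]=(1+o(1))\,\frac{T^2}{mN}.$$
*For all $k\ge2$, if $n/B$ exceeds a sufficiently large constant, then $\mathbb E[\mathrm{Err}]=\Theta\big(\frac{Zk\log^2(n/B)}{B\log k\log n}\big)$.*

*Proof.* The sketched stream has length $T=\Omega(Z)$, and its frequencies are at most $F=\lfloor Z/B_h\rfloor=o(T/m)$. By Corollary 3.4, each sketched item $i$ has expected error at most $(1+o(1))T/m$. Theorem 4.1(1), applied with $i$ deleted, gives a matching lower bound on $\mathbb E[\tilde f_i]$, and subtracting $f_i\le F$ does not change the leading term. The sketched items have total query weight $T/N$, and all other items have no error.

This proves the first claim, and the second for large $k$. For bounded $k$, use the CM upper bound $T/w$ and Theorem 4.1(2) instead. ∎

## A Concentration Bounds

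We use the following facts from [DR98]. When balls are thrown independently into bins, the indicators of the empty bins are negatively associated. A union of independent negatively associated families is negatively associated. A sum $W$ of negatively associated indicators obeys the Chernoff bound
$$\Pr[W\le\mathbb E[W]/2]\le e^{-\mathbb E[W]/8}.$$

*Proof of Lemma 2.2.* For a set $V$ of $D$ cells, let $X_V$ count the items of $H$ whose cells avoid $V$. Then $G(H)=\max_VX_V$. By inequality (1), $X_V$ is binomial with success probability at most $e^{-\gamma}$. Jensen's inequality gives
$$e^{\mathbb E[G(H)]}\le\sum_V\mathbb E[e^{X_V}]\le\binom{kw}D\exp\big((e-1)e^{-\gamma}|H|\big),$$
which proves the first claim.

By inequality (1), $b$ fixed items all avoid a fixed $V$ with probability at most $(1-1/w)^{Db}=q_b^D$. There are at most $(e\sigma/b)^b$ choices of the items and at most $(ek/\gamma)^D$ choices of $V$. This proves the second claim.

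For the third, add items to $H$ if necessary so that $|H|\ge b$. It suffices to consider subsets of size exactly $b$. The number of cells missed by a fixed such subset is a sum of negatively associated indicators with mean $kwq_b\ge4D$. It is therefore below $2D$ with probability at most $e^{-kwq_b/8}$. A union bound completes the proof. ∎

*Proof of Lemma 4.3.* Fix a set $V$ of $d\le w$ cells. By inequality (1), the items touch $V$ independently, each with probability
$$\pi\ge1-e^{-d/w}\ge(1-1/e)\,d/w.$$
Let $Y$ be the number of arrivals that touch $V$. Since $f_x/F\le1$,
$$\mathbb E[e^{-Y/F}]=\prod_x\big(1-\pi(1-e^{-f_x/F})\big)\le\exp\Big(-(1-1/e)^2\frac{dN'}{wF}\Big)\le\exp\Big(-\frac{dN'}{3wF}\Big).$$
Markov's inequality bounds $\Pr[Y\le y]$ by $e^{y/F}$ times this quantity. A union bound over $V$ completes the proof. ∎
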